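# Approximating Structured Gibbs Posteriors using Optimal Perturb-and-MAP Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete structured variational auto-encoders (VAEs) draw a latent structure by adding Gumbel noise to the scores of its parts and calling a MAP solver. The result is treated as an approximate Gibbs sample, although its log-probability can be wrong by a large factor. In this work we determine the smallest such factor, the *distortion*, that any noise can guarantee, allowing arbitrary dependence between its coordinates. For every latent space the optimum is a geometric invariant of the structure polytope, and an explicit log-concave noise attains it. It equals one exactly for 2-level polytopes. Among independent noises, logistic noise is always optimal. The optimal distortion is $1$ for subsets of fixed size, $2$ for non-projective dependency trees, $\lfloor n/2\rfloor$ for spanning trees on $n$ vertices, and $\Theta(n)$ for projective dependency trees on $n$ words. Finally, we prove that for spanning trees no encoder can remove the linear distortion of a fully supported noise, whereas perturbing the two directions of each edge separately reduces it to at most $2$.

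## 1 Introduction

Discrete structured VAEs explain an observation by a latent combinatorial object, such as an interaction graph or a parse tree [9, 23]. The encoder scores the parts of the object, and the scores define a Gibbs posterior over exponentially many structures. A common way to sample is perturb-and-MAP [20, 22], which adds noise to the scores and returns the best structure. Berliner et al. [6] train such models from forward passes alone, using Natural Evolution Strategies (NES). They approximate the Gibbs expectation by perturb-and-MAP with Gumbel noise, and let the score of a structure stand in for its log-probability. They apply this recipe to four latent spaces: edge subsets, spanning trees, and projective and non-projective dependency trees.

The approximation can be far off. Consider the spanning trees of a cycle on $n$ vertices, where one edge has score $t$ and the others have score $0$. The tree that omits this edge has Gibbs probability $1/(1+(n-1)e^t)$, while Gumbel noise selects it with probability $\prod_{j=1}^{n-1} j/(j+e^t)$. For $n=10$ and $e^t=20$ these numbers are $1/181$ and about $10^{-7}$. As $t\to\infty$, the ratio of their logarithms tends to $n-1$. As $t\to-\infty$, the other trees have probability of order $e^t$ under both laws. No choice of temperature corrects both cases.

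In this work we ask how much of this discrepancy is due to the Gumbel law and how much is forced by the latent space. Other noises have been proposed [7, 21], but we know of no result that identifies the best one for this purpose. We solve the problem for every latent space. The four spaces of [6] turn out to behave very differently.

**Our contributions:** (1) We give exact formulas for the distortion of the best noise, of the best independent noise and of Gumbel noise, and characterize when each equals one. (2) We evaluate the formulas exactly for subsets, spanning trees and non-projective trees, and up to a constant factor for projective trees. (3) We show that a linear lower bound for spanning trees survives arbitrary re-encoding of the scores, and give a sampler with one call to a directed solver that avoids it.

## 2 Background

**Perturb-and-MAP** samples from a set of structures $\mathcal Z\subseteq\{0,1\}^m$, with $|\mathcal Z|\ge2$, given scores $h\in\mathbb R^m$. A *noise* is any random vector $\gamma\in\mathbb R^m$ whose law does not depend on $h$. We compare

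$$p_h(z)=\frac{e^{z^\top h}}{Z(h)}\qquad\text{and}\qquad q_h(z)=\mathbb P\Big[z=\arg\max_{z'\in\mathcal Z}z'^\top(h+\gamma)\Big],$$

where $Z(h)=\sum_z e^{z^\top h}$ and ties are broken in a fixed order. The *gap* of $z$ is $\Delta_h(z)=\max_{z'}(z'-z)^\top h$. It determines the Gibbs probability up to a constant:

$$|\mathcal Z|^{-1}e^{-\Delta_h(z)}\le p_h(z)\le e^{-\Delta_h(z)}. \tag{1}$$

**Distortion** compares the two log-probabilities up to an additive constant. We define the distortion of $\gamma$ as the infimum of $\alpha/\beta$ over all $\alpha,\beta>0$ for which some $C<\infty$ satisfies

$$C^{-1}p_h(z)^{\alpha}\le q_h(z)\le C\,p_h(z)^{\beta}\qquad\text{for all }h\in\mathbb R^m,\ z\in\mathcal Z. \tag{2}$$

It is infinite if no such pair exists. The constant $C$ may depend on $\mathcal Z$, on the noise and on the exponents. By Eq. 1, rescaling the noise does not change its distortion, so the definition already allows any temperature.

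**The structure polytope** is $P=\operatorname{conv}\mathcal Z$, and its vertices are the structures. Let $P-P=\{x-x':x,x'\in P\}$, and let $V$ be the linear span of this set. Interiors are taken relative to $V$, or to the affine hull $\operatorname{aff}P$. The tangent and normal cones at $z$ are

$$T_z=\operatorname{cone}(P-z),\qquad N_z=\{y\in\mathbb R^m:\xi^\top y\le0\text{ for all }\xi\in T_z\}.$$

Thus $z$ is optimal for $y$ exactly when $y\in N_z$. The polytope is *2-level* if every facet-defining affine function takes only two values on $\mathcal Z$ [15].

## 3 Optimal noise for structured VAEs

For a polyhedron $K\supseteq P-P$, define

$$\kappa(K)=\inf\big\{\kappa>0:\ K\cap T_z\subseteq\kappa\,(P-z)\ \text{ for all }z\in\mathcal Z\big\}. \tag{3}$$

In words, take a step from $K$ that starts at a vertex and points into $P$. Then $\kappa(K)$ is the largest factor by which such a step must be shortened to stay in $P$. We use three nested choices of $K$:

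$$\kappa_{\rm all}=\kappa(P-P),\qquad \kappa_{\rm ind}=\kappa\big([-1,1]^m\big),\qquad \kappa_{\rm Gum}=\kappa\big([-1,\infty)^m\big).$$

They satisfy $1\le\kappa_{\rm all}\le\kappa_{\rm ind}\le\kappa_{\rm Gum}$.

Each choice corresponds to a noise. *Gumbel noise* has independent coordinates with density $\exp(-t-e^{-t})$. *Logistic noise* has independent coordinates with density $e^{-t}/(1+e^{-t})^2$. *Width noise* takes values in $V$ and has density proportional to $e^{-w(\gamma)}$, where

$$w(\gamma)=\max_{z\in\mathcal Z}z^\top\gamma-\min_{z\in\mathcal Z}z^\top\gamma .$$

This is a $K$-norm distribution in the sense of Hardt and Talwar [18]. It is log-concave, and two MAP calls evaluate its unnormalized density.

**Theoretical guarantees.** An arbitrary noise need not have a density or regular tails. We therefore work with the domain of its Laplace transform,

$$D=\{\xi\in V:\ \mathbb E\,e^{-\xi^\top\gamma}<\infty\},$$

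which is always convex. Each structure constrains this one set from both sides.

**Lemma 1.** *If a noise satisfies Eq. 2, then for every $z\in\mathcal Z$,*

$$\beta\operatorname{int}(P-z)\subseteq D\qquad\text{and}\qquad D\cap\operatorname{int}T_z\subseteq\alpha\,(P-z).$$

The proof appears in Appendix A.1. By convexity, the first inclusion forces $D$ to contain the interior of $\beta(P-P)$. The second then bounds $\alpha/\beta$ from below. This bound is sharp.

**Theorem 1.** *For every latent space $\mathcal Z$:*

*(a) Every noise has distortion at least $\kappa_{\rm all}$, and width noise has distortion $\kappa_{\rm all}$.*

*(b) Every noise with independent coordinates has distortion at least $\kappa_{\rm ind}$, and logistic noise has distortion $\kappa_{\rm ind}$.*

*(c) Gumbel noise has distortion $\kappa_{\rm Gum}$.*

*Adding an independent Gaussian vector to any of the three named noises leaves its distortion unchanged.*

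We prove the theorem in Appendix A.2. In particular, logistic noise never has larger distortion than Gumbel noise. The last assertion applies to NES perturbations of an affine output layer of the encoder, which add a Gaussian vector to the scores when the input features are fixed.

We next identify the spaces on which all log-probabilities can be correct to first order.

**Theorem 2.** *(a) $\kappa_{\rm all}=1$ if and only if $P$ is 2-level. (b) $\kappa_{\rm ind}=1$ if and only if $P=\operatorname{aff}P\cap[0,1]^m$. (c) $\kappa_{\rm Gum}=1$ if and only if $P=\operatorname{aff}P\cap[0,\infty)^m$.*

The proof appears in Appendix A.3. Part (c) covers bipartite perfect matchings and source-to-sink paths in acyclic digraphs. The spanning tree polytope of a connected graph is 2-level exactly when the graph has no $K_4$ minor [16]. By part (a), these are the graphs whose spanning trees admit a noise of distortion one.

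## 4 Latent spaces

We now evaluate the three invariants on the latent spaces of [6]. Let

$$\rho_n=\max_{a,b\in\{1,2,\dots\}}\min\{ab,\ n+1-a-b\}=n-2\sqrt n+O(1).$$

**Theorem 3.** *For $1\le k<m$ and $n\ge3$, the distortions are as in Table 1. Each entry of its last row lies between $(n-4)/6$ and $n$.*

Table 1: Distortion of perturb-and-MAP on four latent spaces.

| Latent space | Solver | Gumbel | Best independent noise | Best noise |
|---|---|---|---|---|
| $k$-subsets of $m$ items | top-$k$ | $k$ | $1$ | $1$ |
| Spanning trees of $K_n$ | Kruskal | $n-1$ | $\rho_n$ | $\lfloor n/2\rfloor$ |
| Non-projective trees on $n$ words | Chu–Liu–Edmonds | $2$ | $2$ | $2$ |
| Projective trees on $n$ words | Eisner | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

Appendix B contains the proof.

### 4.1 Latent structure recovery

The structure recovery task of [6, 23] has ten vertices. Its latent variable is either a set of nine edges or a spanning tree. Gumbel noise has distortion $9$ in both cases, for different reasons.

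For edge sets the loss comes entirely from the noise, and logistic noise lowers the distortion to $1$. For spanning trees, logistic noise gives $6$ and width noise gives $5$, and no noise does better. On large complete graphs, dependence between coordinates saves a factor that tends to two.

### 4.2 Dependency parsing

A dependency tree on the words $1,\dots,n$ is an arborescence on $\{0,\dots,n\}$ directed away from the root $0$. The root may have several children. The tree is projective if no two arcs cross when drawn above the sentence. The non-projective space contains all dependency trees.

On the non-projective space, Gumbel noise is optimal among all noises, and its distortion does not grow with the sentence. The constants in Eq. 2 can also be made explicit.

**Theorem 4.** *For non-projective trees on $n$ words, Gumbel noise satisfies, for all $h$, $z$ and $0<\beta<1$,*

$$e^{-3n}\,p_h(z)^2\ \le\ q_h(z)\ \le\ \Big(\frac{\pi\beta}{\sin\pi\beta}\Big)^{n}p_h(z)^\beta. \tag{4}$$

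The proof appears in Appendix C. For fixed $\beta$, the additive error in the log-probability is a constant per word, while $\log|\mathcal Z|$ has order $n\log n$. Table 1 shows that imposing projectivity destroys this guarantee, whatever noise is used.

### 4.3 Encoder analysis

An encoder is trained, so it might learn scores that compensate for its sampler. We model this by an arbitrary map $\psi:\mathbb R^m\to\mathbb R^m$ and compare $p_h$ with $q_{\psi(h)}$. Lemma 1 no longer applies. For spanning trees, the distortion nevertheless remains linear.

**Theorem 5.** *Let $\mathcal Z$ be the spanning trees of $K_n$ with $n\ge20$. Let $\gamma$ be any noise whose projection on $V$ has full support, and let $\psi$ be any map. If $\alpha,\beta>0$ and $C<\infty$ satisfy*

$$C^{-1}p_h(z)^\alpha\le q_{\psi(h)}(z)\le C\,p_h(z)^\beta\qquad\text{for all }h,z,$$

*then $\alpha/\beta\ge\lfloor(n-12)/8\rfloor$.*

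The proof appears in Appendix D. The theorem limits the whole variational family obtained by running Kruskal's algorithm on additively perturbed scores. One can leave this family by changing the solver.

> **Algorithm 1: Directed perturb-and-MAP for undirected spanning trees**
>
> **Input:** edge scores $h$ on $K_n$.
>
> 1. Fix a root. Replace each edge by its two orientations, and discard the arcs that enter the root.
> 2. Give each arc the score of its edge plus an independent Gumbel variable.
> 3. Find the best arborescence with the Chu–Liu–Edmonds algorithm.
> 4. Return it without its orientation.

Every spanning tree has exactly one orientation away from the root, and this orientation has the same score. The two Gibbs distributions therefore coincide, and Theorem 4 gives the following.

**Corollary 1.** *The output law of Algorithm 1 satisfies Eq. 4 with $n-1$ in place of $n$. Its distortion is at most $2$ for every $n$.*

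## 5 Related work

Perturb-and-MAP was introduced by Papandreou and Yuille [22]. Hazan et al. [20] derive partition function bounds and multi-call samplers from low-dimensional perturbations. Balog et al. [4] extend these bounds and relate their errors to the KL divergence from the Gibbs distribution. The upper bound in Theorem 4 uses one of their inequalities. Berthet et al. [7] allow general noise and regard the resulting law as an alternative to the Gibbs distribution. Closest to our question, Niepert et al. [21] design independent Sum-of-Gamma noise so that the total perturbation of each structure is Gumbel. Theorem 1 instead optimizes a guarantee on the output law, over all noises.

Logistic top-$k$ sampling is the Pareto sampling of Rosén [24], which is known to be close to the Gibbs law on subsets [8]. Barvinok and Samorodnitsky [5] find logistic weights optimal for a different task, approximate counting. Dokumacı and Sandholm [10] compute decay rates of choice probabilities for Gaussian noise on an unstructured set. Exact representability by additive noise on such sets is studied in [13, 27]. In differential privacy, Awan and Slavković [2] optimize $K$-norm noise by taking the convex hull of the possible differences as its unit ball. The unit ball of width noise is the polar of $P-P$.

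For trees, Babson et al. [3] study the laws produced by minimum spanning trees with random weights. Struminsky et al. [26] compute the law of the execution trace of several solvers under exponential weights. Exact samplers that do not use additive noise are available [25]. Replacing edges by pairs of arcs is a standard device in network design [14]. The entropy estimate in Appendix C is a special case of the matroid intersection bounds of Anari, Oveis Gharan and Vinzant [1]. We derive it with an explicit constant from their concavity argument and a theorem of Gurvits [17].

## 6 Conclusion

We determined how accurately perturb-and-MAP can reproduce Gibbs log-probabilities, and which noise does best. Among the latent spaces of structured VAEs, subsets benefit from a change of noise, spanning trees require a change of solver, and for non-projective parsing Gumbel noise is already optimal.

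Distortion is a worst-case quantity governed by unlikely structures. Distortion one does not imply exact sampling, and we make no empirical claim about training. For projective trees, it remains open to find the exact constant and to decide whether the linear lower bound survives an arbitrary encoder.

## A Proofs for general latent spaces

### A.1 Proof of Lemma 1

Fix $\xi\in\operatorname{int}T_z$ and let $\Omega=\int_{N_z\cap V}e^{\xi^\top y}\,dy$. Since $z$ is a vertex, $N_z\cap V$ has nonempty interior, so $\Omega>0$. Since $\xi$ is interior, $\xi^\top y\le-\delta\|y\|$ on this cone for some $\delta>0$, so $\Omega<\infty$.

Let $\gamma_V$ be the orthogonal projection of $\gamma$ on $V$. For fixed $\gamma$, the set of $h\in V$ with output $z$ is $(N_z\cap V)-\gamma_V$, up to a null set. Tonelli's theorem gives

$$\int_V e^{\xi^\top h}q_h(z)\,dh=\Omega\;\mathbb E\,e^{-\xi^\top\gamma}. \tag{5}$$

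The gap $\Delta_h(z)$ is the support function of $P-z$. Suppose $\xi\in\beta\operatorname{int}(P-z)$, which is a subset of $\operatorname{int}T_z$. Then $\xi^\top h-\beta\Delta_h(z)\le-\delta'\|h\|$ on $V$ for some $\delta'>0$. By Eqs. 1 and 2, the left side of Eq. 5 is finite. Hence $\xi\in D$.

Suppose instead that $\xi\in\operatorname{int}T_z$ lies outside $\alpha(P-z)$. By separation, $\xi^\top h-\alpha\Delta_h(z)>0$ on a nonempty open cone in $V$. By Eqs. 1 and 2, the integrand in Eq. 5 is bounded below there by a positive constant. Hence $\xi\notin D$. ∎

### A.2 Proof of Theorem 1

Let $K$ be $P-P$, $[-1,1]^m$ or $[-1,\infty)^m$ in cases (a), (b) and (c) respectively.

*Lower bounds.* Assume Eq. 2 and fix $0<\theta<1$. We claim that

$$\theta\beta\,(K\cap V)\subseteq D. \tag{6}$$

Let $x,x'\in P$ and $x_0\in\operatorname{int}P$. Then

$$\theta(x-x')=[\theta x+(1-\theta)x_0]-[\theta x'+(1-\theta)x_0].$$

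The first bracket lies in $\operatorname{int}P$, and the second is a convex combination of structures. So $\theta(x-x')$ is a convex combination of points of the sets $\operatorname{int}(P-z)$. Lemma 1 and the convexity of $D$ give $\theta\beta(P-P)\subseteq D$ for every noise. This is Eq. 6 in case (a).

For independent coordinates, the Laplace transform is a product. If coordinate $e$ is not constant on $\mathcal Z$, some differences of structures have $e$-th coordinate $1$ and $-1$. Therefore $\mathbb E\,e^{\pm\theta\beta\gamma_e}<\infty$. The constant coordinates vanish on $V$. This gives Eq. 6 in case (b).

For a Gumbel variable, $\mathbb E\,e^{-s\gamma_e}$ equals $\Gamma(1+s)$ when $s>-1$ and is infinite otherwise. The previous paragraph thus gives $\theta\beta<1$, and Eq. 6 follows in case (c).

Eq. 6 and Lemma 1 imply $\theta\beta\,(K\cap\operatorname{int}T_z)\subseteq\alpha(P-z)$. The set $K\cap\operatorname{int}T_z$ is dense in $K\cap T_z$, as one sees by moving toward a point of $\operatorname{int}(P-z)$. Taking closures and letting $\theta\to1$ yields $\kappa(K)\le\alpha/\beta$.

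*Upper bounds.* Let $\gamma$ be width, logistic or Gumbel noise respectively, and assume $\kappa(K)<\infty$. Ties have probability zero. If $z^*$ is optimal for $h$, Markov's inequality gives

$$q_h(z)\le\mathbb P\big[(z-z^*)^\top\gamma\ge\Delta_h(z)\big]\le e^{-\beta\Delta_h(z)}\,\mathbb E\,e^{\beta(z-z^*)^\top\gamma}.$$

The expectation is finite for $0<\beta<1$ in all three cases. For width noise, this follows from $(z-z^*)^\top\gamma\le w(\gamma)$. There are finitely many pairs $z,z^*$, so the right inequality of Eq. 2 holds for every such $\beta$.

Let $\sigma_K(y)=\sup_{\xi\in K}\xi^\top y$. For every $y$, and every Borel set $A$ with $A=A+V^\perp$,

$$\mathbb P[\gamma+y\in A]\ge e^{-\sigma_K(y)}\,\mathbb P[\gamma\in A]. \tag{7}$$

For width noise, $\sigma_K=w$ and Eq. 7 follows from the triangle inequality. For logistic noise, $\sigma_K(y)=\|y\|_1$ and each log-density is 1-Lipschitz. For Gumbel noise, $\sigma_K(y)$ is $\|y\|_1$ if $y\le0$ and is infinite otherwise, and the density $f$ satisfies $f(t+s)\ge e^{-s}f(t)$ for $s\ge0$.

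By linear programming duality and Eq. 3,

$$\min\{\sigma_K(y):h-y\in N_z\}=\max_{\xi\in K\cap T_z}\xi^\top h\le\kappa(K)\,\Delta_h(z). \tag{8}$$

Let $y$ attain the minimum. Since $N_z$ is a convex cone, $\gamma+y\in N_z$ implies $h+\gamma\in N_z$. Eq. 7 gives

$$q_h(z)\ge e^{-\kappa(K)\Delta_h(z)}\,\mathbb P[\gamma\in N_z].$$

The last probability is positive, so the left inequality of Eq. 2 holds with $\alpha=\kappa(K)$. Letting $\beta\to1$ shows that the distortion is at most $\kappa(K)$.

Finally, adding an independent Gaussian vector leaves $D$ unchanged, and hence preserves the lower bounds and the Markov bound. Conditioning on that vector shows that it also preserves Eq. 7, the absence of ties, and the positivity of $\mathbb P[\gamma\in N_z]$. ∎

### A.3 Proof of Theorem 2

Use the same three sets $K$, and suppose $\kappa(K)=1$. Let $s$ be an affine function that is nonnegative on $P$ and vanishes there exactly on a facet $F$. Take a structure $z\notin F$ and a point $x$ in the relative interior of $F$. The point $x$ lies on no facet through $z$, so $x-z\in\operatorname{int}T_z$.

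For $\xi'\in K\cap V$ and small $\delta>0$, the vector $\xi=(1-\delta)(x-z)+\delta\xi'$ belongs to $K\cap T_z$. Hence $z+\xi\in P$. Since $s(z+\xi)=\delta\,s(z+\xi')$, we obtain

$$s(z+\xi')\ge0\qquad\text{for all }\xi'\in K\cap V.$$

In case (a), take $\xi'=x-z'$ for any structure $z'$. This gives $s(z)\ge s(z')$. Every structure outside $F$ therefore maximizes $s$, and $P$ is 2-level. In cases (b) and (c), take $\xi'=x'-z$, where $x'\in\operatorname{aff}P$ lies in the unit cube or the nonnegative orthant respectively. Then $s(x')\ge0$ for every facet, so $x'\in P$.

Conversely, let $\xi\in K\cap T_z$. We show that $z+\xi\in P$. In case (a), normalize each facet function $s$ to take the values $0$ and $1$ on $\mathcal Z$. If $s(z)=0$, then $s(z+\xi)\ge0$ because $\xi\in T_z$. If $s(z)=1$, the same holds because $\xi\in P-P$.

In the other cases, $\xi\in T_z$ gives $\xi_e\ge0$ when $z_e=0$, and $\xi_e\le0$ when $z_e=1$. Thus $z+\xi$ lies in the unit cube in case (b) and in the orthant in case (c). It also lies in $\operatorname{aff}P$. ∎

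## B Proof of Theorem 3

We write $\mathbf 1_A$ for an indicator vector and $x(A)=\sum_{e\in A}x_e$. Two observations are used repeatedly.

(i) If $\xi\in T_z\cap[-1,\infty)^m$, then $z+\xi\ge0$, as in Appendix A.3.

(ii) If all structures have $k$ elements, then $\kappa_{\rm Gum}\le k$. Indeed, write such a $\xi$ as $\sum_{z'\ne z}\lambda_{z'}(z'-z)$ with $\lambda_{z'}\ge0$. Each $z'\neq z$ misses an element of $z$, so $\sum\lambda_{z'}\le-z^\top\xi\le k$. Hence $\xi\in k(P-z)$.

### B.1 Subsets

Here $P=\{x\in[0,1]^m:\sum_e x_e=k\}$, so $\kappa_{\rm all}=\kappa_{\rm ind}=1$ by Theorem 2. For $f\notin z$, consider

$$\xi=\sum_{e\in z}\big(\mathbf 1_{\{f\}}-\mathbf 1_{\{e\}}\big)\in T_z\cap[-1,\infty)^m.$$

The $f$-th coordinate of $z+\xi/\kappa$ is $k/\kappa$, so this point lies in $P$ only if $\kappa\ge k$. Together with (ii), this gives $\kappa_{\rm Gum}=k$.

### B.2 Spanning trees

Take a Hamiltonian path $z$ and the edge $f$ joining its ends. The argument of Appendix B.1 gives $\kappa_{\rm Gum}=n-1$.

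*Upper bounds.* Let $E(S)$ be the set of edges inside $S$. By Edmonds [12], $P$ is defined by $x\ge0$, $x(E)=n-1$, and $x(E(S))\le|S|-1$ for all nonempty vertex sets $S$.

Let $\xi\in T_z\cap[-1,1]^m$ and $\kappa\ge1$. By (i), $z+\xi/\kappa\ge0$. Put $s=|S|-1-z(E(S))$. It remains to ensure $\xi(E(S))\le\kappa s$ for every $S$. For $s=0$ this holds because $\xi\in T_z$. For $s\ge1$, observation (i) and $\xi(E)=0$ give

$$\xi(E(S))\le z(E\setminus E(S))=n-|S|+s\le n-1. \tag{9}$$

If $\xi\in P-P$, then also $\xi(E(S))\le|S|-1$. Therefore

$$\xi(E(S))/s\le\min\{|S|-1,\ n-|S|+1\}\le\lfloor n/2\rfloor,$$

which proves $\kappa_{\rm all}\le\lfloor n/2\rfloor$.

For $\kappa_{\rm ind}$, the choice $a=1$, $b=\lfloor n/2\rfloor$ shows $\rho_n\ge\lfloor n/2\rfloor$, so Eq. 9 settles the case $s\ge2$. If $s=1$, the restriction of $z$ to $S$ has two components $A,B$, of sizes $a,b$. Their constraints are tight at $z$, so $\xi(E(A))\le0$ and $\xi(E(B))\le0$. Hence $\xi(E(S))\le ab$. Eq. 9 also gives $\xi(E(S))\le n+1-a-b$. Thus $\kappa_{\rm ind}\le\rho_n$.

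*Lower bounds.* Let $z$ be the path $1,2,\dots,n$. Let $A$ be its first $a$ vertices and $B$ its last $b$ vertices, where $a+b\le n-1$. The subpath from $A$ to $B$ has $n+1-a-b$ edges, none of them inside $A\cup B$. Any one of them can be exchanged for any edge between $A$ and $B$.

Choose a set $Q$ of $j$ edges of this subpath and a set $R$ of $j$ edges between $A$ and $B$. Then $\xi=\mathbf 1_R-\mathbf 1_Q$ lies in $T_z\cap[-1,1]^m$. The constraint for $A\cup B$ has slack one at $z$, so $z+\xi/\kappa\in P$ requires $\kappa\ge j$. This proves $\kappa_{\rm ind}\ge\rho_n$, since pairs with $a+b\ge n$ contribute at most $1$ to the maximum.

Now take $a=1$ and $b=j=\lfloor n/2\rfloor$, and let $Q$ be the first $j$ edges of the path. Then $R$ is a tree on $U=\{1\}\cup B$, and $Q$ is a tree on $U'=\{1,\dots,j+1\}$. These vertex sets have equal size. Let $G$ consist of a perfect matching between $U\setminus U'$ and $U'\setminus U$, together with the edges from $1$ to the vertices outside $U\cup U'$. Both $G\cup R$ and $G\cup Q$ are spanning trees, and their difference is $\xi$. Hence $\xi\in P-P$ and $\kappa_{\rm all}\ge\lfloor n/2\rfloor$.

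### B.3 Non-projective trees

Let $\delta(S)$ be the set of arcs entering $S$. By Edmonds [11], $P$ is defined by $x\ge0$, $x(\delta(\{j\}))=1$ for every word $j$, and $x(\delta(S))\ge1$ for every nonempty set $S$ of words.

Let $\xi\in T_z\cap[-1,\infty)^m$ and $x=z+\xi/2$. The equalities hold at $x$, and (i) gives $x\ge z/2\ge0$. If $z(\delta(S))=1$, then $x(\delta(S))\ge1$ because $\xi\in T_z$. Otherwise $z(\delta(S))\ge2$, and $x\ge z/2$ gives the same conclusion. Thus $\kappa_{\rm Gum}\le2$.

For the lower bound, attach all words other than $1,2,3$ to the root. For $I\subseteq\{1,2,3\}$, let $z_I$ attach the words of $I$ to the root and give the rest of these three words their arcs in the cycle $1\to2\to3\to1$. This is a tree whenever $I\ne\emptyset$. For $z=z_{\{1,2\}}$,

$$\xi=(z_{\{1\}}-z)+(z_{\{2\}}-z)=z_{\{3\}}-z_{\{1,2,3\}}\in T_z\cap(P-P).$$

At $z+\xi/\kappa$, the weight entering $\{1,2,3\}$ is $2-2/\kappa$. This is at least one only if $\kappa\ge2$. Hence all three invariants equal $2$.

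### B.4 Projective trees

The upper bound $n$ is observation (ii). For the lower bound, assume $n\ge5$ and let $N=\lfloor(n-2)/3\rfloor$. Let $o$ be the tree in which each word $j<n$ has head $j-1$, and word $n$ has head $0$. For $i=1,\dots,N$, define three switches, each identified with the change it makes to the indicator vector:

- $A_i$ changes the head of word $3i-1$ to $0$.
- $B_i$ changes the head of word $3i$ to $n$.
- $C_i$ changes the head of word $3i+1$ to $3i-2$.

Any set of switches gives an arborescence, because every head is either to the left of its word or equal to $n$, and $n$ is attached to the root. The arcs of $o$ cross nothing. The crossing pairs are exactly $(A_i,C_i)$, $(B_i,C_i)$, and $(A_j,B_i)$ with $i<j$.

Let $z=o+\sum_iC_i$. Each $z+A_i+B_i-C_i$ is projective, as are $o+\sum_iA_i$ and $o+\sum_iB_i$. Consequently

$$\xi=\tfrac12\sum_i(A_i+B_i-C_i)=\tfrac12\Big[\Big(o+\sum_iA_i\Big)+\Big(o+\sum_iB_i\Big)\Big]-\tfrac12\,[o+z]$$

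lies in $T_z\cap(P-P)$.

Suppose $z+\xi/\kappa\in P$. This point is supported on the arcs above, so it is a mixture of projective trees obtained from $o$ by switches. Such a tree has at most one switch of index $i$, unless it has exactly $A_i$ and $B_i$. The exception can occur for at most one index. The tree thus has at most $N+1$ switched arcs.

The total weight of switched arcs at $z+\xi/\kappa$ is $N+N/(2\kappa)$. Therefore $\kappa_{\rm all}\ge N/2\ge(n-4)/6$. ∎

## C Proof of Theorem 4

Let $U=\max_{z'}z'^\top(h+\gamma)$, and let $c$ be the mean of a Gumbel variable. We use max-stability: for constants $r_e\ge0$, not all zero, $\max_e(\gamma_e+\log r_e)$ is distributed as a Gumbel variable plus $\log\sum_er_e$.

### C.1 The upper bound

We first recall the proof of an inequality of Balog et al. [4]. For $0\le j\le n$, consider all choices of incoming arcs $e_1,\dots,e_j$ for the first $j$ words, and set

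$$Y_j=\max_{e_1,\dots,e_j}\ \exp(\gamma_{e_1}+\dots+\gamma_{e_j})\sum_{z'\ni e_1,\dots,e_j}\exp(z'^\top h).$$

Then $Y_0=Z(h)$ and $Y_n=e^U$. Condition on the noise of the first $j-1$ words, and fix the arcs that attain $Y_{j-1}$. Maximizing over $e_j$ alone shows that $\log Y_j$ is at least $\log Y_{j-1}$ plus a conditionally Gumbel variable. Induction gives

$$\mathbb E\,e^{-\beta U}\le\Gamma(1+\beta)^nZ(h)^{-\beta}.$$

When the output is $z$, we have $U=z^\top(h+\gamma)$. Hence

$$q_h(z)\le e^{\beta z^\top h}\,\mathbb E\big[e^{\beta z^\top\gamma}e^{-\beta U}\big].$$

Harris's inequality [19] states that $\mathbb E[FG]\le\mathbb EF\,\mathbb EG$ for nonnegative functions of independent variables, when $F$ is nondecreasing and $G$ is nonincreasing. It applies to the two factors above and gives

$$q_h(z)\le\big(\Gamma(1-\beta)\Gamma(1+\beta)\big)^np_h(z)^\beta .$$

The reflection formula $\Gamma(1-\beta)\Gamma(1+\beta)=\pi\beta/\sin\pi\beta$ completes the bound.

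### C.2 The lower bound

*Step 1: an entropy estimate.* Let $H(x)=-\sum_ex_e\log x_e$. We show that

$$x^\top h+H(x)\le\log Z(h)+n\qquad\text{for all }x\in P. \tag{10}$$

Gurvits [17] proved that, for positive semidefinite $n\times n$ matrices $M_1,\dots,M_n$, the coefficient of $y_1\cdots y_n$ in $\det(\sum_jy_jM_j)$ is at least

$$\frac{n!}{n^n}\ \inf_{y>0}\frac{\det(\sum_jy_jM_j)}{y_1\cdots y_n}.$$

Let $a_e\in\mathbb R^n$ be the signed incidence vector of the arc $e$, without the root coordinate. By the matrix-tree theorem, $G(u)=\det(\sum_eu_ea_ea_e^\top)$ is the generating polynomial of the arc sets that form a spanning tree when directions are ignored. Set $u_e=\exp(h_e)\,y_j$ when $e$ enters word $j$. Then $G(u)$ has the form in Gurvits's theorem, and its coefficient of $y_1\cdots y_n$ is $Z(h)$.

Write $x=\sum_z\lambda_zz$ as a convex combination with positive coefficients. Let $u^z_e=u_e/x_e$ for $e\in z$, and $u^z_e=0$ otherwise. Then $u\ge\sum_z\lambda_zu^z$. As in [1], monotonicity and concavity of $\log\det$ give

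$$\log G(u)\ge\sum_z\lambda_z\log G(u^z)=\sum_ex_e\log\frac{u_e}{x_e}=x^\top h+H(x)+\sum_j\log y_j.$$

Since $n!/n^n\ge e^{-n}$, Eq. 10 follows.

*Step 2: the expected gap.* Let $x$ be the mean of the perturb-and-MAP output, and let $e(j)$ be its arc into word $j$. The entries of $x$ on the arcs into $j$ sum to one. By max-stability,

$$\mathbb E\big[\gamma_{e(j)}+\log x_{e(j)}\big]\le\mathbb E\max_{e\in\delta(\{j\})}(\gamma_e+\log x_e)=c.$$

Summing over the words gives $\mathbb EU\le x^\top h+H(x)+nc$. By Eq. 10, every fixed tree $z$ satisfies

$$\mathbb E\,\Delta_{h+\gamma}(z)=\mathbb EU-z^\top h-nc\le n-\log p_h(z). \tag{11}$$

*Step 3: raising the arcs of $z$.* Obtain $\gamma'$ from $\gamma$ by resampling the $n$ coordinates in $z$ independently, and condition on $\gamma'$. Apply Eq. 8 to the scores $h+\gamma'$, using $\kappa_{\rm Gum}\le2$ from Appendix B.3. It gives a vector $b\ge0$ with

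$$h+\gamma'+b\in N_z,\qquad\|b\|_1\le2\Delta_{h+\gamma'}(z).$$

Lowering scores outside $z$ or raising scores in $z$ keeps $z$ optimal. So $z$ is optimal for $h+\gamma$ whenever $\gamma_e\ge\gamma'_e+b_e$ for all $e\in z$.

The Gumbel tail function $\bar F$ satisfies $\bar F(t+s)\ge e^{-s}\bar F(t)$ for $s\ge0$. Therefore

$$q_h(z)\ge\mathbb E\Big[e^{-2\Delta_{h+\gamma'}(z)}\prod_{e\in z}\bar F(\gamma'_e)\Big].$$

Each $\bar F(\gamma'_e)$ is uniform on $[0,1]$, so its logarithm has mean $-1$. Jensen's inequality and Eq. 11 give $\log q_h(z)\ge2\log p_h(z)-3n$. ∎

## D Proof of Theorem 5

We construct two score vectors. Whatever $\psi$ does, any noise value that produces a certain nearly optimal tree for one of them produces a very poor tree for the other.

*Step 1: gaps and probabilities.* Let $g_t$ be a family of score vectors and let $z$ be a structure. We claim:

(A) If $q_{g_t}(z)$ is bounded away from zero, then $\Delta_{g_t}(z)$ is bounded.

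(B) If $q_{g_t}(z)\to0$, then $\Delta_{g_t}(z)\to\infty$.

For (A), the output $z$ requires $w(\gamma)\ge\Delta_{g_t}(z)$, and $w(\gamma)$ is finite almost surely. For (B), fix $M\ge0$ and consider

$$\{\gamma:(z-z')^\top\gamma>M\text{ for all }z'\ne z\}.$$

This set is nonempty, open and invariant under translation by $V^\perp$, so it has positive probability. It forces the output $z$ for every $g$ with $\Delta_g(z)\le M$.

*Step 2: a multigraph.* Let $L=\lfloor(n-4)/8\rfloor\ge2$ and fix $\varepsilon>0$. The multigraph $W$ has a hub $r$, rim vertices $v_0,\dots,v_L$, and four groups of edges:

- $F$ consists of the $L$ edges $f_i=v_{i-1}v_i$, each of score $0$.
- $R$ consists of $L$ parallel edges $v_Lv_0$, each of score $0$.
- $S$ consists of the $L+1$ spokes $s_i=rv_i$, each of score $-1$.
- $Q$ is a path of $L+1$ edges from $r$ to $v_0$ through $L$ new vertices, each edge of score $-1-\varepsilon$.

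By the greedy algorithm, the optimal trees consist of a spanning tree of the rim, one spoke, and all but one edge of $Q$. Their score is $-1-L(1+\varepsilon)$.

The tree $z^\circ=Q\cup\{s_L,f_2,\dots,f_L\}$ has gap $1+\varepsilon$. In it, any edge of $Q$ can be exchanged for any edge of $R$.

A tree that avoids $F$ has $2L+1$ edges, with at most one in $R$ and at least $L$ in $Q$. Its score is at most $-2L-\varepsilon L$, so its gap is at least $L-1$.

*Step 3: two embeddings.* Fix a matching of $4L+2$ edges in $K_n$. Label it by the edges of $W$ in two ways, so that the corresponding groups satisfy

$$F^1=R^2,\qquad R^1=F^2,\qquad S^1=Q^2,\qquad Q^1=S^2.$$

For each labeling $j\in\{1,2\}$, group the endpoints of the matching by the vertex of $W$ they represent. Put the unmatched vertices in one of the groups, and choose a spanning tree inside each group. Let $\mathcal Z^j$ be the set of spanning trees of $K_n$ that contain all these connecting edges and otherwise use only matching edges. Contracting the connecting edges identifies $\mathcal Z^j$ with the spanning trees of $W$.

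Define $h^j$ by giving the matching edges their scores in $W$, the connecting edges score $M$, and all other edges score $-M$. Choose $M$ so large that every tree outside $\mathcal Z^j$ has gap at least $L$. Gaps inside $\mathcal Z^j$ then agree with those in $W$.

*Step 4: constraints on the encoder.* Put $g^j=\psi(t\,h^j)$ and let $t\to\infty$. By Eq. 1 and the hypothesis, (A) applies to the trees that are optimal for $h^j$, and (B) applies to all other trees. If $z'$ is obtained from $z$ by replacing $e$ with $e'$, then

$$g^j_e-g^j_{e'}=\Delta_{g^j}(z')-\Delta_{g^j}(z).$$

Any two edges of $F^j\cup R^j$ are related by such an exchange between optimal trees, and so are any two spokes. Thus $g^j$ varies by $O(1)$ on each of these two sets.

Any given edge of $Q^j$ is missing from some optimal tree, and exchanging the spoke of that tree for it gives a non-optimal tree. Thus $g^j_s-g^j_e\to\infty$ for $s\in S^j$ and $e\in Q^j$.

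Let $\lambda_j(t)=g^j_{f_1}-g^j_{s_0}$, with the edges taken in labeling $j$. We have shown that

$$g^j_f-g^j_e-\lambda_j(t)=O(1)\qquad\text{for }f\in F^j,\ e\in S^j, \tag{12}$$

$$g^j_f-g^j_e-\lambda_j(t)\to\infty\qquad\text{for }f\in R^j,\ e\in Q^j. \tag{13}$$

*Step 5: comparing the outputs.* Fix a large $t$. By symmetry, assume $\lambda_1(t)\ge\lambda_2(t)$. Suppose the output for $g^1+\gamma$ is the copy of $z^\circ$ in $\mathcal Z^1$. For all $e\in Q^1=S^2$ and $f\in R^1=F^2$, its optimality and Eqs. 12 and 13 give

$$\gamma_e-\gamma_f\ \ge\ g^1_f-g^1_e\ >\ g^2_f-g^2_e.$$

Under $g^2+\gamma$, every spoke of the second labeling therefore scores strictly higher than every edge of $F^2$.

If the output for $g^2+\gamma$ lies in $\mathcal Z^2$, it is a maximum spanning tree of $W$ for these perturbed scores. It avoids $F^2$, because each $f_i$ is the strictly lowest edge of the triangle $f_i,s_{i-1},s_i$. Its gap for $h^2$ is then at least $L-1$. If the output lies outside $\mathcal Z^2$, its gap is at least $L$.

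Applying the hypothesis and Eq. 1 to both score vectors, we obtain

$$C^{-1}|\mathcal Z|^{-\alpha}e^{-\alpha(1+\varepsilon)t}\ \le\ q_{g^1}(z^\circ)\ \le\sum_{z:\ \Delta_{h^2}(z)\ge L-1}q_{g^2}(z)\ \le\ C\,|\mathcal Z|\,e^{-\beta(L-1)t}.$$

The inequality between the outer terms holds for all large $t$, so $\alpha(1+\varepsilon)\ge\beta(L-1)$. Letting $\varepsilon\to0$ gives $\alpha/\beta\ge L-1=\lfloor(n-12)/8\rfloor$. ∎
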